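\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Le}{\hat{\mathcal{L}}}

\title{Generalization Bounds via Compressibility Given the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression and information-theoretic bounds charge a learning algorithm for describing its output to someone who has not seen the data. We prove that, for algorithms which read the data in random order, it suffices to pay for a description addressed to someone who \emph{already holds the training set}. Record the state of the algorithm about twice per epoch, and let $R$ be the information that these checkpoints carry about the reading order, given the $n$ training samples. Then the generalization error is $O(\sqrt{(R+\log(2/\delta))/n})$ with probability $1-\delta$. This holds for any bounded loss, any update rule and up to exponentially many epochs, with independent minibatches or random reshuffling. The quantity $R$ involves neither the unknown distribution nor a prior nor a ghost sample, yet its mean dominates the conditional mutual information. As a consequence, we remove the intractable coupling coefficient from the trajectory rate-distortion bound of Sefidgaran and Zaidi, at the price of a larger distortion term, and we obtain dimension-based bounds for non-convex SGD with no mutual information term. Examples show that the rate term and the distortion term are each optimal up to constants.
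\end{abstract}

\section{Introduction and problem setup}

Let $S=(Z_1,\ldots,Z_n)$ consist of $n$ independent samples from an unknown distribution $\mu$ on $\mathcal Z$. A learning algorithm turns $S$ into a hypothesis $W$, which is assessed by a loss $\ell(z,w)\in[0,1]$. The population risk, the empirical risk and the generalization error are
\begin{equation*}
\Lp(w)\coloneqq\E_{Z\sim\mu}[\ell(Z,w)],\qquad \Le(S,w)\coloneqq\frac1n\sum_{i=1}^n\ell(Z_i,w),\qquad \gen(S,w)\coloneqq\Lp(w)-\Le(S,w).
\end{equation*}
A bound on $\gen(S,W)$ is \emph{data-dependent} if it is determined by the dataset at hand and does not require $\mu$. The mutual information bounds of \cite{RZ,XR}, the conditional mutual information (CMI) bound of \cite{StZ} and the rate-distortion bounds of \cite{SGRS} are not of this kind.

An appealing idea is to keep $S$ fixed and to measure the complexity of what the optimizer does on it. The Hausdorff dimension of the trajectory \cite{SSDE}, the dimension of the invariant measure \cite{Cam} and the dimension of the attractor \cite{TKSB} have all been used in this way. Sefidgaran and Zaidi \cite{SZ} proposed the rate-distortion function of the iterates $W^T=(W_1,\ldots,W_T)$,
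\begin{equation}
\mathfrak{RD}(s,\epsilon)\coloneqq\inf\Big\{I(W^T;\hat W^T\,|\,S=s)\colon \frac1T\sum_{t=1}^T\E[\rho(W_t,\hat W_t)\,|\,S=s]\le\epsilon\Big\}. \label{eq:RD}
\end{equation}
For a loss that is $L$-Lipschitz with respect to $\rho$, their Theorem~7 states that, with probability $1-\delta$, the expected generalization error given $S$, averaged along the trajectory, is at most
\begin{equation}
\sqrt{\big(\mathfrak{RD}(S,\epsilon)+\log(\sqrt{2n}M/\delta)\big)/(2n-1)+4L\epsilon}. \label{eq:SZ}
\end{equation}
The \emph{coupling coefficient} $M$ measures the dependence of the trajectory on the data. It involves $\mu$, it can be infinite, and it is left out in the experiments of \cite{SZ}. A term of the same nature appears in \cite{SSDE,Cam,DVDS,TKSB}. Tuci et al.~\cite{Tuci} replace it by a stability assumption. Sachs et al.~\cite{Sachs} avoid it by running the algorithm on all mixtures of $S$ with a ghost sample. Fully data-dependent bounds are known for particular mechanisms, such as injected Gaussian noise \cite{Neg,LLQ} or a random initialization followed by smooth invertible steps \cite{Cle}.

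Some coupling term seems unavoidable, because an algorithm that simply outputs its training set has no complexity at all given $S$. However, stochastic gradient descent (SGD) does not see its training set all at once. To memorize it, SGD must pass through states in which a random part has been memorized, and such states are complex even given $S$. We show that this is a general law.

\textbf{Contributions.} Our main result, Theorem~\ref{th:tail}, bounds the generalization error by the information that the checkpoints carry about the \emph{order} in which the data were read, given the data. It makes no regularity assumption on the update rule. Theorem~\ref{th:cmi} shows that the same quantity dominates the CMI, which explains why no separate coupling term is needed. A lossy version, Theorem~\ref{th:exp}, yields \eqref{eq:SZ} without $M$, with a different distortion term (Corollary~\ref{cor:RD}). It also yields a dimension-based bound for smooth non-convex SGD that grows polynomially with the training time (Corollary~\ref{cor:dim}). If a small amount of noise is added at the checkpoints, smoothness is not needed either (Corollary~\ref{cor:noise}). Theorem~\ref{th:lower} shows that these bounds are tight and that they fail if the state is recorded only once per epoch.

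Section~\ref{sec:frame} introduces the framework and treats a simple case. The general bounds are in Section~\ref{sec:general}, the applications in Section~\ref{sec:app} and the lower bounds in Section~\ref{sec:lower}. All proofs are in the appendices.

\paragraph*{Notations.} We write $[n]=\{1,\ldots,n\}$. Logarithms are natural, $\delta\in(0,1)$, and $C$ denotes a universal constant whose value may change. All spaces are standard Borel and all maps are measurable. The symbols $\E_s$ and $I_s$ denote expectation and mutual information conditionally on $S=s$, so that $\E_S$ and $I_S$ give functions of the dataset. The Kullback--Leibler divergence is $\KL$, and $\kl(x\|y)$ is its value for two Bernoulli distributions. We use the inequalities $2(x-y)^2\le\kl(x\|y)\le(x-y)^2/(y(1-y))$ and the Donsker--Varadhan inequality
\begin{equation}
\E_P[g]\le\KL(P\|Q)+\log\E_Q[e^g]. \label{eq:DV}
\end{equation}

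\section{Compressibility given the data}\label{sec:frame}

We divide training into windows, each of which reads at most half of the dataset.

\begin{definition}[Windowed algorithm]\label{def:alg}
A \emph{schedule} is a random tuple $A=(A_1,\ldots,A_J)$ that is independent of $S$ and takes finitely many values. Each $A_j$ is a set or a sequence of indices from $[n]$, with at most $n/2$ distinct ones, and its distribution $P_j$ is invariant under permutations of $[n]$. Given $S$ and $A$, a \emph{windowed algorithm} starts from a fixed $W_0$ and draws successively
\begin{equation*}
W_j\sim k_j(\,\cdot\,|\,W_{j-1},Z_{A_j}),\qquad j\in[J],
\end{equation*}
where the $k_j$ are arbitrary Markov kernels and $Z_{A_j}$ are the samples indexed by $A_j$. We call $\bW=(W_1,\ldots,W_J)$ the \emph{checkpoints}. The output $W$ is any function of $\bW$.
\end{definition}

Throughout, $n\ge8$ and $J\le e^{n/8}$. A checkpoint is the full state of the optimizer, including momentum variables. A random initialization is handled by conditioning on it.

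The windows need not be independent. We say that the schedule has \emph{dependence} $c$ if the $A_j$ can be divided into $c$ families, each consisting of mutually independent variables. Divergence from a product measure is superadditive, so in that case every distribution $\nu$ of $A$, with marginals $\nu_j$, satisfies
\begin{equation}
\sum\nolimits_j\KL(\nu_j\|P_j)\le c\,\KL(\nu\|P_A). \label{eq:super}
\end{equation}

By a \emph{minibatch method} we mean an iterative algorithm whose batches, of size $b\le n/2$, are either drawn uniformly and independently, or obtained by reshuffling the data in every epoch (with $b$ dividing $n$). Group its steps into windows of $h=\lfloor n/(2b)\rfloor\ge n/(4b)$ steps; the first and last windows may be shorter. Independent batches give $c=1$. Reshuffling gives $c=5$, since windows whose numbers differ by at least five share no epoch.

\begin{definition}[Order information]\label{def:rate}
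The \emph{order information} of the checkpoints $\bw$ on the dataset $s$, and its mean, are
\begin{equation*}
R_{s,\bw}\coloneqq\sum_{j=1}^J\KL\big(P_{A_j|S=s,\bW=\bw}\,\|\,P_j\big),\qquad \bar R_s\coloneqq\E_s[R_{s,\bW}]=\sum_{j=1}^JI_s(A_j;\bW).
\end{equation*}
\end{definition}

Neither quantity depends on $\mu$. By \eqref{eq:super}, $\bar R_s\le c\,I_s(A;\bW)$. If the kernels are deterministic, \eqref{eq:super} also gives $R_{s,\bw}\le c\log(1/\mathbb P(\bW=\bw|S=s))$. In this case our result is a form of Occam's razor in which the code is chosen \emph{after} seeing the data.

\begin{theorem}\label{th:occam}
Consider a windowed algorithm with deterministic kernels and dependence $c$. For every $s$, choose any prefix code for the checkpoints, and let $\mathrm{len}_s(\bw)$ be its length in nats. Then, with probability at least $1-\delta$,
\begin{equation*}
|\gen(S,W)|\le C\sqrt{c\,\big(\mathrm{len}_S(\bW)+\log(2/\delta)\big)/n}.
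\end{equation*}
\end{theorem}

For a single window this is essentially the argument of \cite{StZ}, with $S$ in the role of the supersample and the unread samples as a test set. The difficulty is that with many windows no sample remains unread. We show that the run can nevertheless be \emph{replayed}: the same checkpoints are produced by another schedule that never touches a constant fraction of the samples, and selecting this schedule costs only $O(R_{S,\bW}+1)$ nats. The same samples must be avoided by all the windows, and there must be no overhead per window. Lemma~\ref{lem:hold} achieves both.

Several ingredients have precedents. The product structure of the likelihood is the rectangle property of communication protocols \cite{BJKS}. Our coupling is built one coordinate at a time, as in \cite{Mar}. Protecting a few samples from being held out is reminiscent of stable sample compression \cite{BHMZ}, and reproducing an SGD run from other minibatches is called forging in \cite{Thudi}. The closest general result we know of is due to Blanc \cite{Blanc}, building on \cite{FS}. It shows that adaptive queries to independent subsamples generalize, at a cost governed by the subsample sizes and the numbers of possible answers. Here the answers are arbitrary, and only the information they carry about the subsample is charged.

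\section{General data-dependent bounds on the generalization error}\label{sec:general}

\subsection{Tail bound}

The following theorem is the main result. It concerns a single run, and it allows stochastic kernels and arbitrary dependence between windows.

\begin{theorem}\label{th:tail}
For every windowed algorithm and every $\mu$, with probability at least $1-\delta$ over $(S,\bW)$,
\begin{equation*}
|\gen(S,W)|\le C\sqrt{\frac{R_{S,\bW}+\log(2/\delta)}{n}}\qquad\text{and}\qquad \Lp(W)\le3\Le(S,W)+C\,\frac{R_{S,\bW}+\log(2/\delta)}{n}.
\end{equation*}
\end{theorem}

The first bound has the form of the variable-size bound in \cite[Theorem~1]{SZ}. There the codebook is fixed before the data are drawn, and only the rate varies with them. Here no codebook or prior is fixed in advance.

\subsection{Tail bound on the expectation}

Exact real-valued iterates usually reveal the whole schedule, so noiseless SGD calls for a lossy version. Suppose that $W_j=F_j(W_{j-1},Z_{A_j})$ for deterministic maps $F_j$ on a metric space $(\mathcal W,\rho)$. Let $\Lambda_j=\Lambda_j(s)$ be the largest Lipschitz constant of
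$F_J(\cdot,z_{a_J})\circ\cdots\circ F_{j+1}(\cdot,z_{a_{j+1}})$
as each $a_i$ ranges over the support of $P_i$, and let $\Lambda_J=1$. We assume that these constants are finite.

\begin{theorem}\label{th:exp}
For every windowed algorithm, with probability at least $1-\delta$ over $S$, the following hold.
\begin{itemize}[leftmargin=*]
\item[i.] $|\E_S[\gen(S,W)]|\le C\sqrt{(\bar R_S+\log(2/\delta))/n}$.
\item[ii.] Suppose that the updates are deterministic, the dependence is $c$, $W=W_J$, and $\ell(z,\cdot)$ is $L$-Lipschitz. Then, simultaneously for all conditional distributions of $\hat\bW=(\hat W_1,\ldots,\hat W_J)$ given $(S,A)$,
\begin{equation*}
|\E_S[\gen(S,W)]|\le C\sqrt{\frac{c\,I_S(A;\hat\bW)+\log(2/\delta)}{n}}+64L\sum_{j=1}^J\Lambda_j\,\E_S[\rho(W_j,\hat W_j)].
\end{equation*}
\end{itemize}
\end{theorem}

In part ii, the compression need not be causal, and it may depend on $S$ in any way.

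\subsection{In-expectation bound}

Let $\tilde Z$ consist of $n$ independent pairs drawn from $\mu^{\otimes2}$. Let $U$ be uniform on $\{-1,1\}^n$, and form $S$ by selecting one element of each pair according to $U$. The CMI of the checkpoints is $I(U;\bW|\tilde Z)$ \cite{StZ}.

\begin{theorem}\label{th:cmi}
For every windowed algorithm, $I(U;\bW|\tilde Z)\le C(\E[\bar R_S]+1)$. In particular, if the dependence is $c$,
\begin{equation*}
I(U;\bW\,|\,\tilde Z)\le C\big(c\,I(A;\bW\,|\,S)+1\big).
\end{equation*}
\end{theorem}

Thus the checkpoints cannot reveal which samples are in the training set without revealing a comparable amount about when they were read.

\section{Applications}\label{sec:app}

\subsection{Rate-distortion theoretic bounds}

Consider a minibatch method $W_t=\Phi_t(W_{t-1},Z_{B_t})$, $t\in[T]$, with deterministic $\Phi_t$ and $T\le e^{n/8}$. Let $K=bT/n$ be the number of epochs. Let $\Lambda\ge1$ bound the Lipschitz constant of every composition of consecutive updates with batches from $S$. For SGD with step size $\eta$ on a $\beta$-smooth training loss, one can take $\Lambda=e^{\beta\eta T}$. If this loss is convex and $\eta\le2/\beta$, one can take $\Lambda=1$ \cite{HRS}.

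\begin{corollary}\label{cor:RD}
If $\ell(z,\cdot)$ is $L$-Lipschitz, then with probability at least $1-\delta$, for all $\epsilon>0$,
\begin{equation*}
\frac1T\sum_{t=1}^T\big|\E_S[\gen(S,W_t)]\big|\le C\sqrt{\frac{\mathfrak{RD}(S,\epsilon)+\log(2T/\delta)}{n}}+64L(1+4\Lambda K)\epsilon .
\end{equation*}
\end{corollary}

The rate is exactly the function \eqref{eq:RD}, and the coupling coefficient is gone. In exchange, the trajectory must be described at a finer resolution. It must also be described from its beginning: an algorithm that memorizes $S$ and then stops moving has a final segment of rate zero.

\subsection{Bounds for noisy algorithms}

The factor $\Lambda$ guards against information stored below the resolution $\epsilon$ and amplified later. A little noise has the same effect and requires no regularity.

\begin{corollary}\label{cor:noise}
Let the $\xi_j$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $\sigma>0$.
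\begin{itemize}[leftmargin=*]
\item[i.] Let $W_j=Y_j+\sigma\xi_j$ with $Y_j=F_j(W_{j-1},Z_{A_j})$, for arbitrary maps $F_j$ and a schedule of dependence $c$. Let $\Sigma_j$ be the covariance of $Y_j$ given $(S,W_1,\ldots,W_{j-1})$. Let $r_j$ be the rate-distortion function of the same conditional distribution at mean squared error $\sigma^2$. Then Theorem~\ref{th:exp}.i applies with
\begin{equation*}
\bar R_S\le c\sum_{j=1}^J\E_S\Big[\min\Big\{r_j+\tfrac12,\ \tfrac12\log\det\big(\mathrm I+\Sigma_j/\sigma^2\big)\Big\}\Big].
\end{equation*}
\item[ii.] Let $n$ be even and $2T\le e^{n/8}$. Consider the full-batch recursion $W_t=W_{t-1}-\frac\eta n\sum_ig(Z_i,W_{t-1})+\sigma\xi_t$, with $g$ arbitrary. Let $\hat\Sigma_t$ be the empirical covariance of the $n$ vectors $g(Z_i,W_{t-1})$. With probability at least $1-\delta$,
\begin{equation*}
|\E_S[\gen(S,W_T)]|\le C\sqrt{\frac1n\Big(\sum_{t=1}^T\E_S\Big[\log\det\Big(\mathrm I+\frac{\eta^2\hat\Sigma_t}{(n-1)\sigma^2}\Big)\Big]+\log\frac2\delta\Big)}.
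\end{equation*}
\end{itemize}
\end{corollary}

Part i covers ReLU networks, adaptive optimizers and the 0-1 loss. For independent windows, the conditional distribution of $Y_j$ is sampled by rerunning window $j$ from its checkpoint on the same dataset.

In part ii, the inequality $\log\det(\mathrm I+M)\le\tr M$ gives the $1/(\sigma n)$ scaling of the data-dependent Langevin bounds \cite{Neg,LLQ}, plus the confidence term. For small $\sigma$, each step costs only of order $\operatorname{rank}(\hat\Sigma_t)\log(1/\sigma)$. A logarithmic dependence on $\sigma$ was known with the ambient dimension in place of the empirical rank \cite{PJL}.

\subsection{Dimension-based bounds}

\begin{corollary}\label{cor:dim}
In the setting of Corollary~\ref{cor:RD}, the following holds with probability at least $1-\delta$. Suppose that, for the dataset at hand, there are $k$ and $\Delta$ such that the possible values of each iterate can be covered by $(\Delta/\epsilon)^k$ balls of radius $\epsilon$, for every $\epsilon\le\Delta/2$. Then
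\begin{equation*}
|\E_S[\gen(S,W_T)]|\le C\sqrt{\frac{(K+1)\,k\log(2+nTL\Lambda\Delta)+\log(2/\delta)}{n}}.
\end{equation*}
\end{corollary}

The $k$-dimensional sets, and $k$ itself, may depend on $S$ arbitrarily. The expansion factor enters only through $\log\Lambda\le\beta\eta T$, whereas the usual stability estimate for constant steps on a non-convex loss grows like $\Lambda$. For noisy checkpoints, the same covering hypothesis on $Y_j$, given the past and at the single scale $\sigma$, gives $r_j\le k\log(\Delta/\sigma)$. Corollary~\ref{cor:noise}.i then yields a bound of the same form without $L$ or $\Lambda$.

\section{Tightness of the bounds}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $n$ be even. Each of the following holds for some distribution, loss and deterministic updates.
\begin{itemize}[leftmargin=*]
\item[i.] For every integer $1\le k\le n/2$, a single window gives $\bar R_S\le k$ and $\E[\gen(S,W)]\ge\sqrt{k/n}/C$.
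\item[ii.] For all positive integers $k,K$ with $kK\le n$, there is a run of $K$ reshuffled epochs, with two windows each, such that every checkpoint takes at most $(n+1)^k$ values given $S$, the output is a function of $S$, and $\E[\gen(S,W)]\ge\sqrt{kK/n}/C$.
\item[iii.] For all $\Lambda\ge1$, $K\in\mathbb N$ and $\epsilon>0$, there is a run of $K$ reshuffled epochs in a Euclidean space, with two windows each, $L=1$ and $\Lambda_j\le\sqrt2\Lambda$, such that all checkpoints are within $\epsilon$ of a function of $S$ and $\gen(S,W)\ge\frac12\min\{1,\Lambda K\epsilon\}$.
\item[iv.] If a window may read a full epoch, or $3n\log n$ independent uniform indices, then $\bar R_S\le1$ is compatible with $\E[\gen(S,W)]\ge1/4$.
\end{itemize}
\end{theorem}

Parts i and iii show that neither term of Theorem~\ref{th:exp} can be improved by more than a constant. Part ii shows that the complexities of the checkpoints must be added up: neither their maximum nor the complexity of the final model suffices. Part iv shows that windows which leave part of the data unread are essential.

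\section{Conclusion and future works}

We have shown that random access to the data makes compressibility \emph{given} the data sufficient for generalization. This justifies dropping the coupling coefficient, provided that the whole trajectory is described, and at a resolution that the remaining training cannot amplify or that injected noise erases.

Our constants are not optimized, and we make no claim that the bounds are numerically non-vacuous for large networks. The order information is determined by $S$ and the run, but it can be expensive to estimate. The examples of Section~\ref{sec:lower} use general update rules, and we do not know whether the factor $K$ in the distortion term can be reduced for convex SGD. Finally, windows can be read as clients who hold random parts of a common dataset, which suggests applications to distributed learning.

\appendices

\begin{center}\Large\textbf{Appendices}\end{center}
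Appendix~\ref{app:lem} constructs the replay and proves the inequality that it satisfies. Appendix~\ref{app:proofs} derives the results of the paper.

\section{Replaying a run with held-out samples}\label{app:lem}

\subsection{A common test set for all windows}

Give each index a label $\omega_i\in\{\mathsf{test},\mathsf{free},\mathsf{locked}\}$, and let $H=\{i\colon\omega_i=\mathsf{test}\}$. Let $Q_\omega$ be the distribution under which the labels are independent, with respective probabilities $1/16$, $7/16$ and $1/2$. We allow a window to take a special value $\bot$, in which case it reads nothing and leaves the state unchanged.

\begin{lemma}\label{lem:hold}
There is a distribution $Q$ of $(\omega,A'_1,\ldots,A'_J)$, depending only on $P_1,\ldots,P_J$, under which $\omega\sim Q_\omega$ and no $A'_j$ contains an index of $H$, and which has the following property. For all distributions $\nu_j\ll P_j$, there is a distribution $P^\nu$ of $(\omega,A')$ under which $A'_j\sim\nu_j$ for every $j$, and
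\begin{equation*}
\KL(P^\nu\|Q)\le24\Big(\sum\nolimits_j\KL(\nu_j\|P_j)+2\Big).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: independent coordinates.} Let $\pi$ be the distribution of a random set $X\subseteq[n]$ that omits each index independently with probability $1/4$. Put $\theta=\pi(|X|\ge n/2)$. Hoeffding's inequality gives $\theta\ge1-e^{-n/8}$, so $J\log(1/\theta)\le2Je^{-n/8}\le2$.

Define a kernel $\kappa_j(a|x)$ as follows. If $|x|<n/2$, output $\bot$. Otherwise, draw from $P_j$ and relabel the distinct indices obtained by a uniformly random injection into $x$. If $X\sim\pi$ is conditioned on $|X|\ge n/2$, this injection is a uniformly random injection into $[n]$. By permutation invariance, the output then has distribution $P_j$. Consequently,
\begin{equation*}
\bar\nu_j(x,a)\coloneqq\pi(x)\,\kappa_j(a|x)\,\mathbf 1\{|x|\ge n/2\}\,\frac{\nu_j(a)}{\theta P_j(a)}
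\end{equation*}
is a distribution whose second marginal is $\nu_j$. Denote its first marginal by $\pi_j$. We have
\begin{equation}
\sum\nolimits_j\KL(\bar\nu_j\|\pi\kappa_j)=\sum\nolimits_j\KL(\nu_j\|P_j)+J\log(1/\theta)\le\sum\nolimits_j\KL(\nu_j\|P_j)+2. \label{eq:lift}
\end{equation}

\emph{Step 2: the distribution $Q$.} Draw $\omega\sim Q_\omega$. Given $\omega$, draw sets $X_1,\ldots,X_J$ by omitting $i$ from $X_j$, independently over all pairs $(j,i)$, with probability
\begin{equation*}
1\ \text{ if }\omega_i=\mathsf{test},\qquad 1/7\ \text{ if }\omega_i=\mathsf{free},\qquad 1/4\ \text{ if }\omega_i=\mathsf{locked}.
\end{equation*}
Then draw $A'_j\sim\kappa_j(\cdot|X_j)$ independently. All indices of $A'_j$ lie in $X_j$, hence outside $H$.

\emph{Step 3: the distribution $P^\nu$.} We treat $i=1,\ldots,n$ in turn. At stage $i$, the sets $X_j\cap[i-1]$ have been drawn. Let $y_{j,i}$ be the conditional probability under $\pi_j$ that $i$ is omitted, given this value of $X_j\cap[i-1]$. Put $d_{j,i}=\kl(y_{j,i}\|1/4)$.
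\begin{itemize}[leftmargin=*]
\item If $y_{j,i}<1/8$ for some $j$, set $\omega_i=\mathsf{locked}$. Omit $i$ from each $X_j$ independently with probability $y_{j,i}$.
\item Otherwise, draw $\omega_i$ as under $Q_\omega$. Omit $i$ from each $X_j$ independently with probability $1$, $(8y_{j,i}-1)/7$ or $y_{j,i}$, according to whether $\omega_i$ is $\mathsf{test}$, $\mathsf{free}$ or $\mathsf{locked}$.
\end{itemize}
Since $\frac1{16}+\frac7{16}\cdot\frac{8y-1}7+\frac y2=y$, in both cases $i$ is omitted from $X_j$ with probability $y_{j,i}$, conditionally on all earlier stages. Hence $X_j\sim\pi_j$. Finally, draw $A'_j\sim\bar\nu_j(\cdot|X_j)$ independently, so that $A'_j\sim\nu_j$.

\emph{Step 4: the divergence.} In the first case some $d_{j,i}$ is at least $2(1/8)^2=1/32$. The conditional divergence of stage $i$ from $Q$ is therefore
\begin{equation*}
\log2+\sum\nolimits_jd_{j,i}\le(32\log2+1)\sum\nolimits_jd_{j,i}\le24\sum\nolimits_jd_{j,i}.
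\end{equation*}
In the second case, we use $\kl\big(\frac{8y-1}7\big\|\frac17\big)\le\frac{32}3(y-\frac14)^2\le\frac{16}3\kl(y\|\frac14)$. The conditional divergence is then at most $(\frac7{16}\cdot\frac{16}3+\frac12)\sum_jd_{j,i}\le3\sum_jd_{j,i}$.

Because $X_j\sim\pi_j$, the chain rule gives $\sum_i\E[d_{j,i}]=\KL(\pi_j\|\pi)$. The divergence between the two distributions of $(\omega,X_1,\ldots,X_J,A')$ is thus at most
\begin{equation*}
24\sum\nolimits_j\KL(\pi_j\|\pi)+\sum\nolimits_j\E_{X\sim\pi_j}\big[\KL(\bar\nu_j(\cdot|X)\|\kappa_j(\cdot|X))\big]\le24\sum\nolimits_j\KL(\bar\nu_j\|\pi\kappa_j).
\end{equation*}
Discarding the $X_j$ does not increase it, and \eqref{eq:lift} completes the proof.
\end{IEEEproof}

The construction is explicit, so $P^\nu$ depends measurably on $(\nu_1,\ldots,\nu_J)$.

\subsection{The replay inequality}

Let $Q_s$ be the distribution of $(\omega,A',\bV)$, where $(\omega,A')\sim Q$ and $\bV$ are the checkpoints of the algorithm run on $s$ with schedule $A'$. A \emph{replay of cost $D$} for $s$ is any random tuple $(\bW,\omega,A',\bV)$ such that
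\begin{equation*}
\KL(P_{\omega,A',\bV}\|Q_s)\le D\qquad\text{and}\qquad\E\big[\KL(P_{\omega|\bW}\|Q_\omega)\big]\le D.
\end{equation*}
Let $W$ and $V$ be the outputs associated with $\bW$ and $\bV$, and put $d(w,v)=\sup_z|\ell(z,w)-\ell(z,v)|$.

\begin{lemma}\label{lem:replay}
Fix $\lambda\in(0,1]$. With probability at least $1-\delta$ over $S$, every replay of cost $D$ for $S$, for every $D$, satisfies
\begin{equation}
\E[\gen(S,W)]\le3\lambda\,\E[\Lp(W)+\Le(S,W)]+\frac{16(2D+\log(1/\delta))}{\lambda n}+32\,\E[d(W,V)], \label{eq:lin}
\end{equation}
where expectations are over the replay. Moreover, with probability at least $1-\delta$, every such replay satisfies
\begin{equation}
|\E[\gen(S,W)]|\le C\sqrt{(D+\log(2/\delta))/n}+32\,\E[d(W,V)]. \label{eq:opt}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $g_i(w)=(1-\lambda/2)\Lp(w)-\ell(Z_i,w)$. For $x\in[0,1]$ we have $e^{-\lambda x}\le1-\lambda(1-\lambda/2)x$, so $\E[e^{\lambda g_i(w)}]\le1$ for each fixed $w$.

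Draw $S\sim\mu^{\otimes n}$ and then $(\omega,A',\bV)\sim Q_S$. This run reads no sample in $H$. Hence, given $(\omega,A',\bV)$, these samples are independent with distribution $\mu$, and $\exp(\lambda\sum_{i\in H}g_i(V))$ has mean at most one. By Markov's inequality, its mean under $Q_S$ is at most $1/\delta$, with probability at least $1-\delta$ over $S$. Fix such an $S$ and a replay. By \eqref{eq:DV} and $|g_i(W)-g_i(V)|\le2d(W,V)$,
\begin{equation}
\E\Big[\sum\nolimits_{i\in H}g_i(W)\Big]\le\frac{D+\log(1/\delta)}\lambda+2n\,\E[d(W,V)]. \label{eq:a}
\end{equation}

Next, condition on $\bW$, which fixes the numbers $g_i(W)$. Under $Q_\omega$ the indicators $\mathbf 1\{i\in H\}$ are independent with mean $1/16$. Hoeffding's lemma and \eqref{eq:DV} give
\begin{equation}
\E\Big[\sum\nolimits_i\big(\tfrac1{16}-\mathbf 1\{i\in H\}\big)g_i(W)\Big]\le\frac D\lambda+\frac\lambda8\,\E\Big[\sum\nolimits_ig_i(W)^2\Big]. \label{eq:b}
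\end{equation}
Here $g_i(w)^2\le\Lp(w)+\ell(Z_i,w)$ and $\frac1n\sum_ig_i(w)=\gen(S,w)-\lambda\Lp(w)/2$. Adding \eqref{eq:a} and \eqref{eq:b} and multiplying by $16/n$ proves \eqref{eq:lin}.

For \eqref{eq:opt}, define
\begin{equation}
x_k=2^k\log(4/\delta),\qquad\lambda_k=\sqrt{x_k/n},\qquad\delta_k=e^{-x_k},\qquad k\ge0. \label{eq:grid}
\end{equation}
Then $\sum_k\delta_k\le\delta/3$. Apply \eqref{eq:lin} with $(\lambda_k,\delta_k)$ for every $k$ such that $x_k\le n$. Given a replay, take the least $k$ with $x_k\ge D$, so that $x_k\le2D+\log(4/\delta)$. If $x_k\le n$, the first two terms of \eqref{eq:lin} total at most $54\sqrt{x_k/n}$. If $x_k>n$, this bound is trivial. The same argument for the loss $1-\ell$ gives the other sign.
\end{IEEEproof}

\subsection{Exact replay}

Let $p_s$ be the distribution of the checkpoints given $S=s$.

\begin{lemma}\label{lem:exact}
For every $s$ and every event $\mathcal E$ with $p_s(\mathcal E)>0$, there is a replay with $\bV=\bW\sim p_s(\cdot|\mathcal E)$ and cost
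\begin{equation*}
24\big(\E_s[R_{s,\bW}\,|\,\bW\in\mathcal E]+2\big)+\log(1/p_s(\mathcal E)).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $\nu^{\bw}$ be the distribution of $A$ given $S=s$ and $\bW=\bw$. Let $P^{\bw}$ be the distribution that Lemma~\ref{lem:hold} associates with its marginals. Draw $\bV=\bW\sim p_s(\cdot|\mathcal E)$, and then $(\omega,A')\sim P^{\bW}$. Since $\KL(P^{\bw}\|Q)\le24(R_{s,\bw}+2)$, the second condition on the cost holds.

For the first, let $\bar p$ be the distribution of the Markov chain with kernels $\bar k_j(\cdot|w)=\sum_aP_j(a)k_j(\cdot|w,z_a)$. For $P_j(a)>0$, let $f_j(a,\bw)$ be the density of $k_j(\cdot|w_{j-1},z_a)$ with respect to $\bar k_j(\cdot|w_{j-1})$, evaluated at $w_j$. With respect to $\bar p$, the run with schedule $a$ has density $f(a,\bw)=\prod_jf_j(a_j,\bw)$, and $p_s$ has density $f(\bw)=\sum_aP_A(a)f(a,\bw)$. By Bayes' rule, $\nu^{\bw}(a)=P_A(a)f(a,\bw)/f(\bw)$.

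The function $\log f(a,\bw)$ is a sum over windows, so its mean depends only on the marginals of the schedule. Therefore, whenever $f(\bw)>0$,
\begin{equation*}
\E_{P^{\bw}}\Big[\log\frac{f(A',\bw)}{f(\bw)}\Big]=\E_{\nu^{\bw}}\Big[\log\frac{f(A,\bw)}{f(\bw)}\Big]=\KL(\nu^{\bw}\|P_A)\ge0.
\end{equation*}
All the logarithms are finite, because $f_j(\cdot,\bw)>0$ on the support of the $j$th marginal of $\nu^{\bw}$. The replay has density $\mathbf 1_{\mathcal E}(\bw)f(\bw)P^{\bw}(\omega,a)/p_s(\mathcal E)$, and on its support $Q_s$ has density $Q(\omega,a)f(a,\bw)$. Thus
\begin{equation*}
\KL(P_{\omega,A',\bV}\|Q_s)=\log\frac1{p_s(\mathcal E)}+\E\big[\KL(P^{\bW}\|Q)\big]-\E\big[\KL(\nu^{\bW}\|P_A)\big],
\end{equation*}
which is at most the stated cost.
\end{IEEEproof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:occam}}

By Kraft's inequality, the sequences $\bw$ with $p_s(\bw)<\frac\delta2e^{-\mathrm{len}_s(\bw)}$ have total probability at most $\delta/2$ under $p_s$. For all others, $R_{s,\bw}\le c\log(1/p_s(\bw))\le c(\mathrm{len}_s(\bw)+\log(2/\delta))$. Now apply Theorem~\ref{th:tail}, proved next, with $\delta/2$.

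\subsection{Proof of Theorem~\ref{th:tail}}

Fix $\lambda\in(0,1]$, and let $\mathcal E_s$ be the set of $\bw$ for which
\begin{equation}
\gen(s,w)>3\lambda\big(\Lp(w)+\Le(s,w)\big)+\frac{16\big(48(R_{s,\bw}+2)+3\log(1/\delta)\big)}{\lambda n}. \label{eq:bad}
\end{equation}
Let $s$ be a dataset for which \eqref{eq:lin} holds for all replays, and suppose that $p_s(\mathcal E_s)\ge\delta$. Apply \eqref{eq:lin} to the replay of Lemma~\ref{lem:exact} for $\mathcal E_s$. It shows that, conditionally on $\mathcal E_s$, the mean of the left side of \eqref{eq:bad} is at most the mean of the right side. This is a contradiction. Hence \eqref{eq:bad} has probability at most $2\delta$ over $(S,\bW)$.

The choice $\lambda=1/6$ gives the second inequality of the theorem. For the first, use all the pairs $(\lambda_k,\delta_k)$ of \eqref{eq:grid} with $x_k\le n$, and take the least $k$ such that $x_k\ge R_{S,\bW}+2$. Outside an event of probability $2\delta/3$, this yields $\gen(S,W)\le(6+16\cdot51)\sqrt{x_k/n}$, which is trivially true if $x_k>n$. Also, $x_k\le2R_{S,\bW}+4+\log(4/\delta)$. Repeating the argument for $1-\ell$ and dividing $\delta$ by a constant completes the proof.

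\subsection{Proof of Theorem~\ref{th:exp}}

\subsubsection{Part i} Apply \eqref{eq:opt} to the replay of Lemma~\ref{lem:exact}, with $\mathcal E$ the whole space.

\subsubsection{Part ii} Fix a dataset $s$ for which \eqref{eq:opt} holds, and fix a compression $\hat\bW$. Put $\epsilon_j=\E_s[\rho(W_j,\hat W_j)]$.

Draw $\hat\bW$ from its marginal distribution. Given $\hat\bW$, draw $\bW$ from its conditional distribution. Independently of $\bW$ given $\hat\bW$, draw $(\omega,A')$ from Lemma~\ref{lem:hold} with $\nu_j=P_{A_j|\hat\bW}$. Let $\bV$ be the run with schedule $A'$. It is a function of $A'$, so by convexity of the divergence and \eqref{eq:super}, this is a replay of cost $24(c\,I_s(A;\hat\bW)+2)$.

It remains to compare $V_J$ with $W_J$. For each $j$, draw $\bW^{(j)}$ from the conditional distribution of the true checkpoints given $\hat\bW$ and $A_j=A'_j$. Put $\bW^{(J+1)}=\bW$. The pair $(A'_j,\hat\bW)$ has the same distribution as $(A_j,\hat\bW)$. Hence every $(\bW^{(j)},\hat\bW)$ has the true joint distribution, and $W^{(j)}_j=F_j(W^{(j)}_{j-1},z_{A'_j})$ for $j\le J$.

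Let $G_j$ be the composition of windows $j+1,\ldots,J$ under the schedule $A'$, with $G_J$ the identity. Then
\begin{equation*}
V_J=G_1(W^{(1)}_1),\qquad G_j(W^{(j+1)}_j)=G_{j+1}(W^{(j+1)}_{j+1})\ \text{ for }j<J,\qquad G_J(W_J^{(J+1)})=W_J.
\end{equation*}
The triangle inequality gives
\begin{equation*}
\E[\rho(V_J,W_J)]\le\sum_{j=1}^J\Lambda_j\,\E\big[\rho(W^{(j)}_j,W^{(j+1)}_j)\big]\le2\sum_{j=1}^J\Lambda_j\epsilon_j,
\end{equation*}
where the last step passes through $\hat W_j$. Since $d\le L\rho$, the result follows from \eqref{eq:opt}.

\subsection{Proof of Theorem~\ref{th:cmi}}

Condition on $\tilde Z$, so that $S$ is a function of $U$. Let $b_i=\E[U_i|U_1,\ldots,U_{i-1},\bW]$ and $\Gamma=\sum_i\E[b_i^2]$. By the chain rule,
\begin{equation*}
I(U;\bW)=\sum\nolimits_i\E\big[\kl\big(\tfrac{1+b_i}2\big\|\tfrac12\big)\big]\le\Gamma .
\end{equation*}
Put $\lambda=1/17$ and $g_i=\lambda U_ib_i-\lambda^2b_i^2/2$, viewed as a function of $U$ and the checkpoints. Then $\sum_i\E[g_i]=(\lambda-\lambda^2/2)\Gamma$ and $g_i^2\le4\lambda^2b_i^2$.

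Given $U$, use the replay of Lemma~\ref{lem:exact} with $\mathcal E$ the whole space. Under it, $(U,\bW)$ has its true distribution. Let $D=24(\E[\bar R_S]+2)$ be the mean cost.

Suppose instead that $U$ is uniform and $(\omega,A',\bV)\sim Q_S$. Given $(\omega,A',\bV)$ and $(U_i)_{i\notin H}$, the signs $(U_i)_{i\in H}$ are independent and uniform. Integrate them out in decreasing order of $i$, using $\cosh x\le e^{x^2/2}$. This shows that $\exp(\sum_{i\in H}g_i)$, evaluated at $(U,\bV)$, has mean at most one. By \eqref{eq:DV}, the replay satisfies $\E[\sum_{i\in H}g_i]\le D$.

Conditioning on $(U,\bW)$ as in \eqref{eq:b}, we also get $\E[\sum_i(\frac1{16}-\mathbf 1\{i\in H\})g_i]\le D+\lambda^2\Gamma/2$. Adding the two inequalities gives
\begin{equation*}
\frac\Gamma{544}=\Big(\frac{\lambda-\lambda^2/2}{16}-\frac{\lambda^2}2\Big)\Gamma\le2D.
\end{equation*}
Averaging over $\tilde Z$ completes the proof.

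\subsection{Proof of Corollary~\ref{cor:RD}}

For $t\in[T]$ and a residue $r$ modulo $h$, consider the algorithm stopped at time $t$. Place checkpoints at $t$ and at all earlier positive times congruent to $r$. Each such windowed algorithm is determined by $t$ and its first checkpoint, so there are at most $T^2$ of them. Apply Theorem~\ref{th:exp}.ii to each, with $c=5$ and $\delta/T^2$.

Let $\hat W^T$ be feasible in \eqref{eq:RD}, generated from $(S,W^T)$, and put $\epsilon_u=\E_S[\rho(W_u,\hat W_u)]$. By data processing, every subfamily of $\hat W^T$ has information at most $I_S(W^T;\hat W^T)$ about the schedule. Some residue $r$ satisfies $\sum_{u\equiv r}\epsilon_u\le T\epsilon/h\le4K\epsilon$. With this residue, for every $t$,
\begin{equation*}
|\E_S[\gen(S,W_t)]|\le C\sqrt{\big(I_S(W^T;\hat W^T)+\log(2T/\delta)\big)/n}+64L(\epsilon_t+4\Lambda K\epsilon).
\end{equation*}
Average over $t$ and take the infimum over $\hat W^T$.

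\subsection{Proof of Corollary~\ref{cor:noise}}

\subsubsection{Part i} By \eqref{eq:super} and the chain rule,
\begin{equation*}
\bar R_s\le c\,I_s(A;\bW)=c\sum\nolimits_jI_s(Y_j;Y_j+\sigma\xi_j\,|\,W_1,\ldots,W_{j-1}).
\end{equation*}
Fix the past. A Gaussian vector maximizes entropy for a given covariance, which gives the log-determinant bound. For any $\hat Y$ generated from $Y_j$,
\begin{equation*}
I(Y_j;Y_j+\sigma\xi_j)\le I(Y_j;\hat Y)+I(Y_j;Y_j+\sigma\xi_j|\hat Y)\le I(Y_j;\hat Y)+\frac{\E\|Y_j-\hat Y\|^2}{2\sigma^2},
\end{equation*}
where the last step compares the output with $\mathcal N(\hat Y,\sigma^2\mathrm I)$. This gives the bound $r_j+1/2$.

\subsubsection{Part ii} We implement each step by two windows. Draw a uniformly random set $B$ of size $n/2$, and let $G_B=-\frac\eta n\sum_{i\in B}g(Z_i,W_{t-1})$. Let $\xi',\xi''$ be fresh standard Gaussian vectors. The first window reads $B$, keeps $W_{t-1}$, and stores $y=G_B+\sigma\xi'/\sqrt2$. The second reads the complement and outputs $W_t=W_{t-1}+y+G_{B^c}+\sigma\xi''/\sqrt2$. The iterates have the required distribution, and the dependence is $c=2$.

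Given $S$ and the past, $G_B+G_{B^c}$ is known. The two new checkpoints are therefore equivalent to two observations of $G_B$ in independent Gaussian noise of variance $\sigma^2/2$. The covariance formula for sampling without replacement gives $\operatorname{Cov}(G_B)=\eta^2\hat\Sigma_t/(4(n-1))$. Hence this step contributes at most $\frac12\E_S[\log\det(\mathrm I+\eta^2\hat\Sigma_t/((n-1)\sigma^2))]$ to $I_S(A;\bW)$. Now apply Theorem~\ref{th:exp}.i.

\subsection{Proof of Corollary~\ref{cor:dim}}

Use $J=\lceil T/h\rceil\le\min\{T,4K+1\}$ windows, and put $\epsilon=\min\{\Delta/2,1/(nTL\Lambda)\}$. Let $\hat W_j$ be the center of a covering ball that contains the $j$th checkpoint. Then $I_S(A;\hat\bW)\le Jk\log(\Delta/\epsilon)$, and the distortion term in Theorem~\ref{th:exp}.ii is at most $64/n$.

\subsection{Proof of Theorem~\ref{th:lower}}

\subsubsection{Parts i and ii} Let $\mu$ be uniform on $\{-1,1\}^N$. For $w\in\{-1,1\}^N$, let $\ell(z,w)=\frac12(1-\sin(\vartheta\langle w,z\rangle))$ with $\vartheta=N^{-1/2}$. By symmetry, $\Lp(w)=1/2$.

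Let $W$ be the coordinatewise majority of $m\ge N$ of the samples, with ties resolved to $1$. If $Z_i$ is one of them, the $N$ terms of $\langle W,Z_i\rangle$ are independent signs. Their common mean $\gamma$ is the expected absolute value of an average of $m$ uniform signs. The second and fourth moments give $(3m)^{-1/2}\le\gamma\le m^{-1/2}$. Therefore
\begin{equation*}
\E[\sin(\vartheta\langle W,Z_i\rangle)]=\operatorname{Im}\big[(\cos\vartheta+\mathrm i\gamma\sin\vartheta)^N\big]\ge\gamma\sqrt N/4.
\end{equation*}
Indeed, the modulus is at least $\cos^N\vartheta\ge1/2$. The argument $N\arctan(\gamma\tan\vartheta)$ lies between $\frac\pi4\gamma\sqrt N$ and $\gamma\sqrt N\tan1<\pi/2$. The other samples have expected loss $1/2$, so $\E[\gen(S,W)]\ge\frac m{8n}\sqrt{N/(3m)}$.

For part i, take $N=k$ and a single window that reads $m=n/2$ samples. Then $\bar R_S\le k\log2$.

For part ii, take $N=kK$ and $m=n$, and assign $k$ coordinates to each epoch. The first window of an epoch stores their partial sums. The second completes the sums, appends their signs to the state and erases the sums. Given $S$, only the partial sums are random, and they take at most $(n+1)^k$ values.

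\subsubsection{Part iii} Let $\mu$ be uniform on $[2n]$. Consider orthonormal vectors $e_M$ indexed by multisets $M$ of elements of $[2n]$. The state is a pair $(x,y)$, initially zero, where $x$ is spanned by the $e_M$ with $|M|=n$ and $y$ by those with $|M|=n/2$.

The first window of an epoch reads a multiset $M_1$ and maps $(x,y)$ to $(x,\epsilon e_{M_1})$. The second reads $M_2$ and maps $(x,y)$ to $(x+\mathsf T y,0)$, where $\mathsf T$ is the linear isometry $e_M\mapsto e_{M+M_2}$. The last window also multiplies its result by $\Lambda$. The first window of every epoch discards $y$, so $\Lambda_j\le\sqrt2\Lambda$. At every checkpoint, $x$ is a function of $S$ and $\|y\|\le\epsilon$. The output is $(\Lambda K\epsilon\,e_S,0)$.

Let $\ell(z,w)$ be the distance from $w$ to $\{(\Lambda K\epsilon\,e_M,0)\colon z\in M,\ |M|=n\}$, truncated at one. This loss is $1$-Lipschitz. At the output it vanishes on the training samples. It equals $\min\{1,\sqrt2\Lambda K\epsilon\}$ on the other points, which make up at least half of $[2n]$.

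\subsubsection{Part iv} Let $\mu$ be uniform on $[2n]$. Let a single window output the set of values that it reads, and let $\ell(z,w)=\mathbf 1\{z\notin w\}$. Then $\Lp(W)\ge1/2$. In both cases, all indices are read with probability at least $1-n^{-2}$. On that event, $\Le(S,W)=0$ and $W$ is a function of $S$. Hence $\E[\gen(S,W)]\ge1/2-n^{-2}\ge1/4$. Given $S$, the output takes at most $2^n$ values, so $\bar R_S\le\log2+n^{-2}\cdot n\log2\le1$.

\end{document}
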